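# A Short Proof of the Output-Tilt Bound, Centered at the Weighted Mean

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SlimShot system of Gribkoff and Suciu estimates a conditional probability by a weighted average of independent samples, whose values lie in $[0,1]$ and whose weights are random. Its main theorem is a Chernoff bound for this average, with the exponent divided by the *output-tilt*, the largest possible weight over the smallest. We prove the bound in a few lines, with the same exponent, from the AM–GM inequality and Markov's inequality. Each weight may depend on the value it multiplies, provided that deviations are measured from the weighted mean $\mathbf E[XY]/\mathbf E[Y]$, which is the probability that SlimShot estimates.

The printed theorem measures deviations from $\mathbf E[X]$. For finite output-tilt, we show that this form holds for all sample sizes and thresholds exactly when $\mathrm{Cov}(X,Y)\le 0$, and our proof covers that case too.

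## 1. INTRODUCTION

Answering a query $Q$ over a knowledge base with soft constraints reduces to computing a conditional probability $\mathbf P(Q|\Gamma)$ in a tuple-independent database. The constraint $\Gamma$ is typically so unlikely that rejection sampling is impractical. SlimShot [5] samples only some of the relations and handles the others by exact inference. Sample $i$ produces a value $X_i\in[0,1]$ and a weight $Y_i$, and the system returns

$$\hat x=\frac{\sum_{i=1}^N X_iY_i}{\sum_{i=1}^N Y_i}.\tag{1}$$

Its guarantee, Theorem 3.6 of [5], says that when the weights vary by a factor of at most $T$, this estimate obeys the Chernoff bound for $N/T$ unweighted samples.

The argument in [5] has two stages. The first is a Chernoff bound for fixed weights (Lemma 3.7), whose proof is deferred to a technical report. The second conditions on the weights and applies the lemma. This needs $X_i$ to keep its mean after conditioning on $Y_i$. That holds when the two are independent, but in SlimShot they are computed from the same sample, and [5] explicitly allows dependence.

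In this paper we replace both stages with one step. The idea is to raise the likelihood ratio of sample $i$ to the power $Y_i$. AM–GM bounds the result by a linear function of $X_iY_i$ and $Y_i$, so only the expectations of the numerator and denominator in (1) matter. There is no lemma for fixed weights, no conditioning, and no parameter to optimize.

The ingredients are classical. The closest argument is the encoding proof of Chernoff's bound for unweighted coin flips in Mulzer's survey [8, Section 3.4], which credits discussions with Devroye, Lugosi and Morin and points to Chen's likelihood ratio method [2]. Our proof has the same steps as that one, plus one use of AM–GM. That extra step is a three-point version of Hoeffding's convexity argument [6]. Garivier and Cappé [4] use related exponential products with 0/1 weights chosen before each value is seen, and linear factors like those in Eq. (4) are the basis of the betting method [9].

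Other finite-sample bounds for ratio estimators appear in [1, 3, 7]. They control the additive error in terms of other parameters. We know of no proof of the output-tilt bound besides the argument in [5]. Our comparisons refer to that manuscript, as we have not seen the technical report or the text of the journal version.

Our contributions are:

- A direct proof of the output-tilt bound for independent pairs satisfying $\mathbf E[X_iY_i]\le x\,\mathbf E[Y_i]$, where $x$ is the center. Section 3.1.
- A characterization of the distributions for which the printed center $\mathbf E[X]$ is valid, and a counterexample with two tuples. Section 3.2.
- The intended relative error guarantee for SlimShot when the output-tilt is finite, with no assumption on the covariance. Section 3.3.

## 2. BACKGROUND

### 2.1 The Estimator

A tuple-independent probabilistic database is a finite set of tuples, each present independently with a given probability. Let $Q$ and $\Gamma$ be sentences with $\mathbf P(\Gamma)>0$. Fix a set of relations to be sampled, and let $\omega$ range over their instances of positive probability. SlimShot draws $\omega_1,\dots,\omega_N$ independently from a fixed proposal distribution $\mathbf P'$ that is positive on these instances. It then evaluates (1) with

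$$X_i=\mathbf P(Q|\Gamma,\omega_i),\qquad Y_i=\mathbf P(\Gamma|\omega_i)\,\frac{\mathbf P(\omega_i)}{\mathbf P'(\omega_i)}.\tag{2}$$

The variant called CondSample takes $\mathbf P'=\mathbf P$, while ImportanceSample chooses $\mathbf P'$ to even out the weights.

**Definition 2.1** ([5]). *A random variable $Y\ge0$ has* output-tilt $T=\sup Y/\inf Y$, *taken to be $\infty$ when $\inf Y=0$.*

If $T$ is finite, then $Y\in[c/T,c]$ for $c=\sup Y>0$.

### 2.2 Elementary Inequalities

We use the conventions $0^0=1$ and $0\ln0=0$. For $0<x<1$ and $0\le z\le1$, the binary relative entropy is

$$D(z\|x)=z\ln\frac zx+(1-z)\ln\frac{1-z}{1-x}.$$

It is positive for $z\ne x$. The main proof uses two inequalities.

- **AM–GM.** If $u_j,p_j\ge0$ and $\sum_jp_j=1$, then $\prod_ju_j^{p_j}\le\sum_jp_ju_j$.
- **Markov.** If $W\ge0$ and $t>0$, then $\mathbf P(W\ge t)\le\mathbf E[W]/t$.

## 3. THE OUTPUT-TILT BOUND

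### 3.1 Main Theorem

We write $z$ for the threshold, which is $(1+\delta)x$ in [5]. The pairs below need not be identically distributed, and $X_i$ may depend on $Y_i$.

**Theorem 3.1.** *Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent pairs with $X_i\in[0,1]$ and $Y_i\in[c/T,c]$, where $c>0$ and $1\le T<\infty$. Let $0<x<z\le1$, and assume $\mathbf E[X_iY_i]\le x\,\mathbf E[Y_i]$ for all $i$. Then, with $D=D(z\|x)$,*

$$\mathbf P(\hat x\ge z)\le\exp(-ND/T).\tag{3}$$

*Proof.* Scaling the weights does not change $\hat x$, so assume $c=1$. Let $a=z/x$ and $b=(1-z)/(1-x)$. Then

$$a>b\ge0,\qquad xa+(1-x)b=1,\qquad a^zb^{1-z}=e^D.$$

Define $W_i=(a^{X_i}b^{1-X_i})^{Y_i}$. Apply AM–GM to the numbers $a,b,1$ with weights $X_iY_i$, $(1-X_i)Y_i$, $1-Y_i$:

$$W_i\le aX_iY_i+b(1-X_i)Y_i+1-Y_i=1+(a-b)(X_i-x)Y_i.\tag{4}$$

Hence $\mathbf E[W_i]\le1$, and by independence $\mathbf E[\prod_iW_i]\le1$. If $\hat x\ge z$, then $a>b$ and $\sum_iY_i\ge N/T$ give

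$$\prod_iW_i=\left(a^{\hat x}b^{1-\hat x}\right)^{\sum_iY_i}\ge e^{D\sum_iY_i}\ge e^{ND/T}.\tag{5}$$

Markov's inequality now yields (3). $\square$

The boundary cases are trivial. If $T=\infty$ or $z=x$, the bound is 1, and if $z>1$, the event is empty.

The lemma of [5] is a by-product. The lower bound on the weights serves only to bound their sum in (5). Thus, for $Y_i\in[0,c]$ and any constant $M>0$, the same proof gives

$$\mathbf P\Big(\sum_iY_i\ge cM\ \text{ and }\ \hat x\ge z\Big)\le\exp(-MD).$$

Lemma 3.7 of [5] is the case of constant weights $y_i$, with $c=\max_iy_i$ and $M=\sum_iy_i/c$.

### 3.2 The Choice of Center

Theorem 3.6 of [5] asserts (3) for i.i.d. pairs with $x=\mathbf E[X]$. We show that Theorem 3.1 implies this assertion for every distribution for which it is true.

**Proposition 3.2.** *Let the pairs $(X_i,Y_i)$ be i.i.d. copies of $(X,Y)$, where $X\in[0,1]$ has mean $x\in(0,1)$ and $Y$ has finite output-tilt $T$. Then (3) holds for all $N$ and all $z\in(x,1]$ if and only if $\mathrm{Cov}(X,Y)\le0$.*

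*Proof.* The condition $\mathrm{Cov}(X,Y)\le0$ says that $\mathbf E[XY]\le x\,\mathbf E[Y]$, so Theorem 3.1 applies. If the condition fails, choose $z$ with $x<z<\mathbf E[XY]/\mathbf E[Y]\le1$. By the law of large numbers, $\hat x\to\mathbf E[XY]/\mathbf E[Y]$ almost surely. The left side of (3) therefore tends to 1, while the right side tends to 0. $\square$

In particular, the printed form holds whenever $X$ and $Y$ are independent. It can fail on a very small database.

**Example 3.3.** *Take two tuples $R(1)$ and $S(1)$, each with probability $1/2$. Let $\Gamma=R(1)\vee S(1)$ and $Q=S(1)$, and run CondSample on the relation $S$. Then $(X,Y)$ is $(1,1)$ or $(0,1/2)$ with equal probability, so $\mathbf E[X]=1/2$ and $T=2$.*

*Whenever at least half of the samples contain $S(1)$, we have $\hat x\ge2/3$. Hence $\mathbf P(\hat x\ge2/3)\ge1/2$ for every $N$. For $N=100$, however, the printed bound is $\exp(-50\,D(\tfrac23\|\tfrac12))<0.06$.*

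The estimator behaves correctly in this example, because $\mathbf P(Q|\Gamma)=2/3$. The discrepancy arises because [5] uses $x$ for both $\mathbf P(Q|\Gamma)$ and $\mathbf E[X]$. We show next that the bound is valid with the first meaning, which is the one the system needs.

### 3.3 The Guarantee for SlimShot

**Corollary 3.4.** *Let $X_i,Y_i$ be given by (2). Assume that $Y_i$ has finite output-tilt $T$ and that $x=\mathbf P(Q|\Gamma)\in(0,1)$. Then $\exp(-N D(z\|x)/T)$ bounds $\mathbf P(\hat x\ge z)$ for $x<z\le1$, and bounds $\mathbf P(\hat x\le z)$ for $0\le z<x$. Consequently, for $0<\delta\le1$,*

$$\mathbf P(|\hat x-x|\ge\delta x)\le2\exp\left(-\frac{Nx\delta^2}{3T}\right).\tag{6}$$

*Proof.* Summing over the instances $\omega$ gives $\mathbf E[Y_i]=\mathbf P(\Gamma)$ and $\mathbf E[X_iY_i]=\mathbf P(Q\wedge\Gamma)=x\,\mathbf E[Y_i]$. Theorem 3.1 then gives the upper tail. Applying it to $1-X_i$, $1-x$, $1-z$ gives the lower tail, since $D(1-z\|1-x)=D(z\|x)$.

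For (6), we recall a standard estimate. Let $f(t)=D((1+t)x\|x)$, so that $f(0)=f'(0)=0$. For $0<(1+t)x<1$,

$$f''(t)=\frac{x}{(1+t)(1-(1+t)x)}\ge\frac{x}{1+t}\ge x(1-t).$$

Integrating twice, and using continuity at the endpoints, gives $f(t)\ge x(t^2/2-t^3/6)\ge xt^2/3$ for every $t\in[-1,1]$ in the domain of $f$. Now add the two tail bounds at $t=\pm\delta$. If $(1+\delta)x>1$, the upper tail is empty. $\square$

Thus $N\ge3T\ln(2/\eta)/(x\delta^2)$ samples give relative error at most $\delta$ with probability at least $1-\eta$. This is the rate $T/(x\delta^2)$ claimed in [5] for CondSample and ImportanceSample, each with the output-tilt of its own weights. Our last example shows that the dependence on $T$ in Theorem 3.1 is optimal.

**Example 3.5.** *Let $(X,Y)=(1,1/T)$ with probability $p$, and $(X,Y)=(0,1)$ otherwise. Take $x=\mathbf E[XY]/\mathbf E[Y]$ and $z=1$. Then $D=\ln(1+T(1-p)/p)$ and $\mathbf P(\hat x\ge1)=\exp(-N\ln(1/p))$. As $p\to1$, the ratio $\ln(1/p)/D$ tends to $1/T$. Hence the factor $1/T$ in (3) cannot be replaced by any larger quantity depending only on $T$.*

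## 4. CONCLUSION

The output-tilt bound follows from one use of AM–GM and one use of Markov's inequality. Because the proof never conditions on the weights, it covers the dependent pairs that SlimShot produces, once the bound is centered at the weighted mean.

One limitation is that $T$ must bound the ratio of all possible weights. The experiments in [5] stop according to the tilt observed in the sample, and our results do not justify that substitution.
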